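# Fast Rate Analysis with an Unknown Curvature Matrix: The Optimal Burn-in Exponent under Two-Sided Quadratic Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unconstrained stochastic convex optimization when the excess risk lies everywhere between an *unknown* quadratic form $\frac12\|w-w^*\|_H^2$ and $\Lambda$ times that form. Neither smoothness nor strong convexity is assumed. The matrix $H$ has condition number at most $\kappa$, and the gradient noise has second moment at most $V+B\|w-w^*\|_H^2$ in the $H^{-1}$-norm. For fixed $\Lambda$, we give a first-order method that attains the rate $O(V/T)$ of optimally preconditioned SGD without knowing $H$. The constant is exponential in $\Lambda$ and independent of $\kappa$ and the dimension. The initial error decays geometrically on a time scale of $\tilde O((1+B)\kappa^{\gamma})$ samples, where

$$\gamma=\frac{\pi}{2\pi-2\arccos(\Lambda^{-1/2})}.$$

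For every fixed $\Lambda>1$, we prove that this burn-in is optimal among randomized first-order methods in high dimension, up to powers of $\ln\kappa$. The optimal exponent thus moves continuously from the accelerated value $1/2$ to the unaccelerated value $1$. For example, it is $2/3$ at $\Lambda=2$. Both bounds also apply to exact subgradients.

## 1. Introduction

Stochastic first-order methods are the standard tool for large learning problems, and their speed depends on the curvature of the objective. Qu, Xu & Ong (2016) showed that this curvature need not be present in the individual losses. If the *expected* loss grows like $\frac\beta2\|w-w^*\|_2^2$ and the subgradients are bounded by $L$, online proximal gradient converges at the rate $O(L^2\ln T/(\beta T))$. Their experiments also show a slow initial phase before the $1/T$ behavior begins.

Two questions remain. First, the ratio $L^2/\beta$ charges all of the noise to the flattest direction. If the growth is described by a matrix $H$ and the noise by a covariance $\Sigma$, the natural constant is $\operatorname{tr}(H^{-1}\Sigma)$, which can be far smaller. Can it be attained from growth conditions alone, without knowing $H$? Second, how long must the initial phase last?

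This paper answers both questions for unconstrained problems whose growth is described by $H$ up to a factor $\Lambda$. Fix $\Lambda>1$, let $\Delta$ be the initial excess risk, and let $\kappa,V,B,\gamma$ be as in the abstract. We construct a method with expected excess risk

$$O\!\left(\Delta\exp(-T/T_0)+\frac VT\right)\quad\text{for }T\ge T_0,\qquad T_0=O\big((1+B)\kappa^\gamma\ln^8\kappa\big).$$

Conversely, for large $\kappa$ and in polynomially large dimension, every randomized first-order method has an instance on which its expected excess risk is at least

$$\tfrac18\Delta\exp(-T/T_1),\qquad T_1=\Omega\big((1+B)\kappa^\gamma/\ln\kappa\big).$$

The term $V/T$ is necessary as well. When $H$ is known, the burn-in is $O(1+B)$. So not knowing $H$ costs a constant factor in the eventual rate and a factor $\kappa^{\gamma+o(1)}$ in the burn-in.

| $\Lambda$ | $\to1$ | $4/3$ | $2$ | $4$ | $\to\infty$ |
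|---|---|---|---|---|---|
| $\gamma$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $1$ |

The upper bound uses dual averaging with weights that grow as a fractional power of a gradient's age. An outer loop runs this method on tilted objectives, so that the objective serves as its own preconditioner. The lower bound uses a fractional Sobolev norm, maximized over all ways of stopping a sequence.

We close this section with the related literature. Rates with a trace constant go back to Polyak & Juditsky (1992). Finite-sample versions use quadratic structure or regularity of the Hessian (Bach & Moulines, 2013; Frostig et al., 2015; Jain et al., 2018). The closest recent result that we know is due to Jiang & Pananjady (2026), who obtain instance-optimal rates with an accelerated burn-in for smooth, strongly convex objectives with Lipschitz Hessian. For constrained and nonsmooth problems, Duchi & Ruan (2021) and Davis et al. (2024) prove asymptotic optimality using a smooth active manifold. Under their assumptions these results are sharper than ours, but they do not cover general objectives known only through their growth. MetaGrad (van Erven & Koolen, 2016) needs no smoothness, but its full-matrix bound carries an additional factor of the dimension.

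In deterministic optimization, acceleration is known to fail when smoothness is replaced by scalar conditions at the minimizer (Goujaud et al., 2022; Guille-Escuret et al., 2022). Our exponent measures how much acceleration survives when the two growth bounds have the same shape.

Several of our tools are classical. A fractional integrator has a phase margin independent of its gain (Bode, 1945). We combine this fact with the small-gain argument of Zames (1966), in the spirit of Lessard et al. (2016). Related angle-dependent estimates occur for nonsymmetric linear systems (Beckermann et al., 2006). The hard instance builds on the chain of Nesterov (2004) and the past–future angle of Helson & Szegő (1960), and was suggested by the norm of James (1950). To handle randomized algorithms we use random rotations (Woodworth & Srebro, 2016), a wall term in the spirit of Bubeck et al. (2019), and a rarely informative oracle as in Arjevani et al. (2023).

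## 2. Problem setup and notations

We consider

$$\min_{w\in\mathbb R^d}F(w):=E_zf(w,z).$$

A first-order method starts from a given point $w_0$. Each query at a point $w$ draws a fresh $z$ and returns $f(w,z)$ and a subgradient $f'(w,z)$. We write $F'(w):=E_zf'(w,z)\in\partial F(w)$. Methods may be randomized and may use unlimited memory. Their cost is the number $T$ of queries.

We write $\langle x,y\rangle_H=x^THy$ and $\|x\|_H^2=\langle x,x\rangle_H$.

**Assumption 1.** There are a point $w^*$ and a symmetric matrix $H$ with $\beta I\preceq H\preceq\kappa\beta I$, where $\beta>0$ and $\kappa\ge3$, such that the following hold.

- $F$ is convex.
- *Two-sided quadratic growth:* for all $w$,
$$\tfrac12\|w-w^*\|_H^2\le F(w)-F(w^*)\le\tfrac\Lambda2\|w-w^*\|_H^2.$$
- *Noise:* for all $w$,
$$E_z\|f'(w,z)-F'(w)\|_{H^{-1}}^2\le V+B\|w-w^*\|_H^2.$$

We make three remarks.

1. Our algorithms use $\beta,\kappa,\Lambda,B$ and $T$. They do not use $H$, $V$ or the initial excess risk $\Delta:=F(w_0)-F(w^*)$.
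2. The lower growth bound is a matrix version of the condition of Qu et al. (2016). The upper bound is an additional assumption. It allows kinks anywhere except at $w^*$. We do not treat constraints or a separate nonsmooth regularizer.
3. If the noise covariance is at most $\Sigma$ everywhere, we may take $V=\operatorname{tr}(H^{-1}\Sigma)$ and $B=0$. Exact subgradients correspond to $V=B=0$.

Throughout, we set

$$\theta=\arccos(\Lambda^{-1/2}),\qquad s=\sin\theta=\sqrt{1-1/\Lambda},\qquad\gamma=\frac{\pi}{2(\pi-\theta)}.$$

The map $\theta\mapsto\pi/(2(\pi-\theta))$ is increasing and 1-Lipschitz on $[0,\pi/2]$. The angle enters through the following lemma.

**Lemma 1.** *Let $e=w-w^*$, $g\in\partial F(w)$ and $p=H^{-1}g/\Lambda$. Then*

$$2\langle p,e\rangle_H\ge\|p\|_H^2+\|e\|_H^2/\Lambda,\qquad\text{equivalently}\qquad\|p-e\|_H\le s\|e\|_H.\tag{1}$$

*Proof.* By convexity and the upper growth bound,

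$$F(w)+g^T(p-e)\le F(w^*+p)\le F(w^*)+\tfrac\Lambda2\|p\|_H^2.$$

Substitute $g=\Lambda Hp$ and use $F(w)-F(w^*)\ge\frac12\|e\|_H^2$. □

For comparison, suppose that $H$ is known. By Lemma 1, the step $w^+=w-\eta H^{-1}f'(w,z)$ with $\eta\le1/(\Lambda+2B)$ satisfies

$$E\|w^+-w^*\|_H^2\le(1-\eta/2)\|w-w^*\|_H^2+\eta^2V.\tag{2}$$

The burn-in is then $O(\Lambda+B)$, whatever the value of $\kappa$.

Lemma 1 and the noise condition also show, by induction, that all iterates of the algorithms below have finite second moments.

## 3. Fractional Dual Averaging

Dual averaging (Nesterov, 2009; Xiao, 2009) gives all past gradients the same weight. Undamped momentum gives a gradient of age $k$ a weight of order $k$. Fractional Dual Averaging (FDA) uses weights of order $k^{\alpha-1}$, with $\alpha$ between 1 and 2.

Put $\mu=1/(16\Lambda\ln\kappa)$, and note that

$$(s+3\mu)^2\le s^2+8\mu\le1-\frac1{2\Lambda}.\tag{3}$$

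Define

$$\varphi=\arcsin(s+3\mu),\quad\alpha=2-\frac{2\varphi}\pi,\quad\eta=\frac{\mu^2}{\kappa\beta},\quad N=\left\lceil\frac{48\kappa^\gamma}{\mu^6}\right\rceil,\quad b=\left\lceil\frac{16(1+B)}{\mu^2}\right\rceil,$$

and define the weights $a_k$ by $\sum_{k\ge0}a_k\zeta^k=(1-\zeta)^{-\alpha}$.

Given a starting point $w_0$ and a tilt $y\in\mathbb R^d$, the procedure $\mathrm{FDA}(w_0,y)$ computes

$$w_t=w_0-\eta\sum_{i<t}a_{t-1-i}\left(\frac{\hat g_i}\Lambda-y\right),\qquad t=0,\dots,N-1,\tag{4}$$

where $\hat g_i$ is the average of $b$ stochastic subgradients at $w_i$. It returns $\bar w=\frac1N\sum_tw_t$.

### 3.1. Stochastic Convergence Result of FDA

**Theorem 1.** *Under Assumption 1, $\mathrm{FDA}(w_0,y)$ makes $Nb=O(\Lambda^8(1+B)\kappa^\gamma\ln^8\kappa)$ queries, and*

$$E\|\bar w-w^*-H^{-1}y\|_H^2\le\Big(1-\frac1{2\Lambda}\Big)E\|\bar w-w^*\|_H^2+\mu\big(V+\|w_0-w^*\|_H^2+\|y\|_{H^{-1}}^2\big).$$

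With $y=0$, the theorem gives

$$E\|\bar w-w^*\|_H^2\le\tfrac18\big(V+\|w_0-w^*\|_H^2\big).$$

When $V=0$, restarting FDA $J$ times therefore gives expected excess risk at most $\Lambda8^{-J}\Delta$. In that case, which includes exact subgradients, the cost is polynomial in $\Lambda$. Nonzero tilts will be used in Section 4.

### 3.2. Roadmap of the proof

By Lemma 1, the iteration (4) is a linear system driven by a disturbance of relative size $s$. We show that the gain of this system is below $1/s$ in every eigendirection of $H$. We then use the fact that its gain on constant sequences is nearly 1.

Put $c=s+2\mu$. Every eigenvalue $h$ of $\eta H$ lies in $[\mu^2/\kappa,\mu^2]$. By (3), $\varphi-\theta\le3\mu/\cos\varphi\le1/\ln\kappa$. Hence $1/\alpha\le\gamma+1/\ln\kappa$. Since also $1\le\alpha\le2$,

$$h^{1/\alpha}\le\mu,\qquad h^{-1/\alpha}\le3\kappa^\gamma/\mu^2.\tag{5}$$

**Lemma 2.** *For such an $h$, let*

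$$K(\zeta)=\frac{h\zeta}{(1-\zeta)^\alpha+h\zeta},\qquad R(\zeta)=\frac{1-K(\zeta)}{1-\zeta}=\sum_{t\ge0}R_t\zeta^t.$$

*Both functions are analytic in the unit disc. There $|K|\le1/c$, and $\sum_tR_t^2\le h^{-1/\alpha}/c^2$.*

*Proof.* Let $|\zeta|\le1$ and $\psi=\max(h,|1-\zeta|^\alpha)$. The argument of $(1-\zeta)^\alpha$ is at most $\alpha\pi/2=\pi-\varphi$ in absolute value, so

$$|(1-\zeta)^\alpha+h|\ge\psi\sin\varphi.$$

Also $h|1-\zeta|\le h^{1/\alpha}\psi\le\mu\psi$. Therefore $|(1-\zeta)^\alpha+h\zeta|\ge c\psi$. This proves analyticity and the bound on $K$, and it gives

$$|R(\zeta)|\le\frac{|1-\zeta|^{\alpha-1}}{c\psi}\le\frac{\psi^{-1/\alpha}}c.$$

For $\zeta=\exp(i\omega)$ with $|\omega|\le\pi$ we have $|1-\zeta|\ge2|\omega|/\pi$. By Parseval's identity,

$$\sum_tR_t^2\le\frac1{\pi c^2}\int_0^\infty\min\Big(h^{-2/\alpha},\frac{\pi^2}{4\omega^2}\Big)d\omega=\frac{h^{-1/\alpha}}{c^2}.\qquad\square$$

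*Proof of Theorem 1.* For a random sequence $x=(x_t)_{t<N}$ in $\mathbb R^d$, write $\|x\|^2=\frac1N\sum_tE\|x_t\|_H^2$. Let $e_t=w_t-w^*$ and $v=H^{-1}y$, and define $\delta_t$ by

$$\hat g_t/\Lambda=H(e_t+\delta_t).$$

Lemma 1, the noise condition and the choice of $b$ give

$$\|\delta\|\le s\|e\|+\sqrt{(V+B\|e\|^2)/b}\le(s+\mu/4)\|e\|+\mu\sqrt V/4.\tag{6}$$

Fix an eigendirection of $H$. Solving (4) with generating functions gives, in this coordinate,

$$e-v\mathbf 1=(\mathbf 1-K\mathbf 1)(e_0-v)-K\delta.\tag{7}$$

Here $K$ denotes the $N\times N$ lower triangular Toeplitz matrix with symbol $K(\zeta)$, and $\mathbf 1-K\mathbf 1=(R_t)_{t<N}$. By Lemma 2, $\|K\|_{\rm op}\le1/c$. By (5) and $c\ge2\mu$,

$$\frac1N\sum_{t<N}R_t^2\le\frac{3\kappa^\gamma}{4\mu^4N}\le\Big(\frac\mu8\Big)^2.$$

Let $\Pi=\mathbf 1\mathbf 1^T/N$. The last display says that $\|K\Pi-\Pi\|_{\rm op}\le\mu/8$. Reversing the order of the coordinates turns $K$ into $K^T$, so $\|\Pi K-\Pi\|_{\rm op}\le\mu/8$ as well. Set

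$$K'=\Pi+(I-\Pi)K(I-\Pi).$$

Then $K-K'=(K\Pi-\Pi)+(\Pi K-\Pi)(I-\Pi)$ has norm at most $\mu/4$.

Define a second norm by $|x|^2=\|\Pi x\|^2+c^2\|(I-\Pi)x\|^2$. It satisfies $|x|\le\|x\|$ and $|K'x|\le\|x\|$. These operator bounds hold in every eigendirection, so (6) and (7) yield

$$|e-v\mathbf 1|\le\Big(1+\frac\mu4\Big)\|\delta\|+\frac\mu8\|e_0-v\|_H\le(s+\mu)\|e\|+\chi,$$

where $\chi=\frac\mu2(\sqrt V+\|e_0\|_H+\|v\|_H)$. Since $1-(s+\mu)^2/c^2\ge\mu$, squaring gives

$$|e-v\mathbf 1|^2\le c^2\|e\|^2+\chi^2/\mu.$$

Both sides contain the term $c^2\|(I-\Pi)e\|^2$. Cancelling it leaves

$$E\|\bar w-w^*-v\|_H^2\le c^2E\|\bar w-w^*\|_H^2+\chi^2/\mu.$$

The theorem follows from (3). □

## 4. Self-Preconditioned Dual Averaging

Restarting FDA with growing minibatches would multiply the term $V/T$ by $\kappa^\gamma$. To avoid this factor, we use FDA only as an approximate inverse of $H$.

The approximation is coarse. A gradient may deviate from the ideal direction by the angle $\theta$, and the approximate inverse adds a comparable angle. Their sum can exceed $\pi/2$, so we cannot simply compose the two. We place a harmonic average before and after each inversion.

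Set $\omega=1/(4\pi\sqrt\Lambda)$ and $m=\lceil\exp(32\pi\Lambda)\rceil$. A *stage* with starting point $w_0$ and parameter $k\ge1$ uses

$$M=\sqrt{80\Lambda k},\qquad n=\lceil1500\Lambda(B+k)\rceil.$$

For $t=1,\dots,m$ it computes

$$y_t=-\omega\sum_{1\le i<t}\frac{\hat g_i}{\Lambda(t-i)},\qquad u_t=\frac{\mathrm{FDA}(w_0,My_t)-w_0}M,\qquad w_t=w_0+\omega\sum_{1\le i<t}\frac{u_i}{t-i},\tag{8}$$

where $\hat g_i$ is now the average of $n$ stochastic subgradients at $w_i$. The stage returns $\frac1m\sum_{t=1}^mw_t$.

Let $T_0=2m\big(1501\Lambda(1+B)+Nb\big)$. Given a budget $T\ge T_0$, the method runs $J=\lfloor T/T_0\rfloor$ stages, each starting from the output of the previous one. Stage $j$ uses

$$k_j=1+\frac{2^{j-J}\,T}{6000\Lambda m}.$$

### 4.1. Stochastic Convergence Result

**Theorem 2.** *Under Assumption 1, for $T\ge T_0$ the method makes at most $T$ queries, and its output $\hat w$ satisfies*

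$$EF(\hat w)-F(w^*)\le\Lambda\,4^{-\lfloor T/T_0\rfloor}\Delta+\frac{C_\Lambda V}T,\qquad T_0\le C_\Lambda(1+B)\kappa^\gamma\ln^8\kappa,$$

*where $C_\Lambda=\exp(O(\Lambda))$ depends only on $\Lambda$.*

We have not optimized $C_\Lambda$, and its value is far too large for practical use. The theorem determines the dependence on $T$, $V$, $B$ and $\kappa$.

### 4.2. Roadmap of the proof

We first show that each pair $(y_t,u_t)$ satisfies an inequality like (1). When the two inequalities are added, their cross terms cancel up to the skew-symmetric part of the harmonic averaging matrix. That part is bounded independently of $m$, whereas the gain of the matrix on constants grows like $\ln m$.

**Lemma 3.** *Fix $w_0$ and $y$. Let $e_0=w_0-w^*$, $v=H^{-1}y$ and $u=(\mathrm{FDA}(w_0,My)-w_0)/M$. Then*

$$2E\langle v,u\rangle_H\ge\frac12\|v\|_H^2+\frac1{4\Lambda}E\|u\|_H^2-\frac{5(V+\|e_0\|_H^2)}{M^2}.$$

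*Proof.* Put $x=u+e_0/M$. Dividing the bound of Theorem 1 by $M^2$ and expanding gives

$$2E\langle v,x\rangle_H\ge(1-\mu)\|v\|_H^2+\frac1{2\Lambda}E\|x\|_H^2-\frac{\mu(V+\|e_0\|_H^2)}{M^2}.$$

Now use $\mu\le1/16$ together with

$$2\langle v,e_0/M\rangle_H\le\tfrac14\|v\|_H^2+4\|e_0\|_H^2/M^2,\qquad\|x\|_H^2\ge\tfrac12\|u\|_H^2-\|e_0\|_H^2/M^2.\qquad\square$$

**Lemma 4.** *The output $w^+$ of a stage satisfies*

$$E\|w^+-w^*\|_H^2\le\tfrac14\|w_0-w^*\|_H^2+2V/k.$$

*Proof.* For random sequences indexed by $1,\dots,m$, write $\langle x,x'\rangle=\frac1m\sum_tE\langle x_t,x_t'\rangle_H$, with corresponding norm $\|\cdot\|$. Put $\rho=\|w_0-w^*\|_H$ and

$$e_t=w_t-w^*,\qquad p_t=H^{-1}F'(w_t)/\Lambda,\qquad\xi_t=H^{-1}\hat g_t/\Lambda-p_t,\qquad v_t=H^{-1}y_t.$$

Let $W_{ti}=\omega/(t-i)$ for $t>i$, and $W_{ti}=0$ otherwise. Then (8) reads

$$e=e_0\mathbf 1+Wu,\qquad v=-W(p+\xi).$$

Let $S_j$ be the $j$th harmonic number, with $S_0=0$, and put $\ell=\omega S_m$. Our choice of $m$ gives $8\sqrt\Lambda\le\ell\le9\sqrt\Lambda$. We need three facts about $W$.

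- Hilbert's inequality (Hardy et al., 1952) states that the matrix with off-diagonal entries $1/(t-i)$ and zero diagonal has norm at most $\pi$. Thus $\|W-W^T\|_{\rm op}\le\pi\omega$.
- The row and column sums of $W$ are at most $\ell$, so $\|W\|_{\rm op}\le\ell$.
- We have $\mathbf 1=W^T\mathbf 1/\ell+r$, where $r_t=(S_m-S_{m-t})/S_m$. Since $\sum_{j=0}^{m-1}(S_m-S_j)^2=\sum_{i,j=1}^m1/\max(i,j)\le2m$, we get $\frac1m\sum_tr_t^2\le2\omega^2/\ell^2$.

Apply (1) at each $w_t$ and Lemma 3 conditionally at each $y_t$. Adding the results gives

$$\begin{aligned}
&\|p\|^2+\frac{\|e\|^2}\Lambda+\frac{\|v\|^2}2+\frac{\|u\|^2}{4\Lambda}-\frac{5(V+\rho^2)}{M^2}\\
&\qquad\le2\langle p,e\rangle+2\langle v,u\rangle\\
&\qquad=2\langle p,e_0\mathbf 1\rangle+2\langle p,(W-W^T)u\rangle-2\langle W\xi,u\rangle.
\end{aligned}\tag{9}$$

Using $Wp=-v-W\xi$ and the three facts, we bound the last three terms:

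$$\begin{aligned}
2\langle p,e_0\mathbf 1\rangle&\le2\rho\Big(\frac{\|v\|}\ell+\|\xi\|+\frac{\sqrt2\,\omega\|p\|}\ell\Big)\le\frac{\|v\|^2}2+\ell^2\|\xi\|^2+\frac{\|p\|^2}2+\frac{4\rho^2}{\ell^2},\\
2\langle p,(W-W^T)u\rangle&\le2\pi\omega\|p\|\|u\|\le\frac{\|p\|^2}2+\frac{\|u\|^2}{8\Lambda},\\
-2\langle W\xi,u\rangle&\le8\Lambda\ell^2\|\xi\|^2+\frac{\|u\|^2}{8\Lambda}.
\end{aligned}$$

Substitute these bounds into (9), and use $\|\xi\|^2\le(V+B\|e\|^2)/(\Lambda^2n)$. This gives

$$\begin{aligned}
\|e\|^2&\le\frac{4\Lambda\rho^2}{\ell^2}+\frac{9\ell^2(V+B\|e\|^2)}n+\frac{5\Lambda(V+\rho^2)}{M^2}\\
&\le\frac{\rho^2}{16}+\frac V{2k}+\frac{\|e\|^2}2+\frac{V+\rho^2}{16k}.
\end{aligned}$$

Hence $\|e\|^2\le\rho^2/4+2V/k$. Finally, $E\|w^+-w^*\|_H^2\le\|e\|^2$ by convexity. □

*Proof of Theorem 2.* Stage $j$ makes at most $T_0/2+1500\Lambda m(k_j-1)$ queries, so the total is at most $T$. Iterating Lemma 4 gives

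$$E\|\hat w-w^*\|_H^2\le4^{-J}\|w_0-w^*\|_H^2+\sum_{j=1}^J4^{j-J}\frac{2V}{k_j}\le2\cdot4^{-J}\Delta+\frac{24000\Lambda mV}T.$$

Multiply by $\Lambda/2$ and apply the upper growth bound. □

## 5. Lower Bound for All First-Order Methods

### 5.1. Stochastic Lower Bound

**Theorem 3.** *Let $\Lambda>1$, $B\ge0$ and $\beta,\Delta>0$. Suppose that $\kappa\ge3$ and $\kappa/\ln\kappa\ge256/s^4$. For every $T$ there is a dimension $d$, polynomial in $T,\kappa,\Lambda$ and $1/s$, with the following property. For every randomized first-order method making at most $T$ queries, there is an instance on $\mathbb R^d$ with convex losses and initial excess risk $\Delta$ that satisfies Assumption 1 with $V=0$, and on which*

$$EF(\hat w)-F(w^*)\ge\frac\Delta8\exp(-T/T_1),\qquad T_1=\frac{s^4(1+B)\kappa^\gamma}{40000\,\Lambda^2\ln\kappa}.$$

Theorems 2 and 3 determine the exponent for each fixed $\Lambda>1$. Theorem 3 also shows why an upper growth bound matters. At $\Lambda=\ln^2\kappa$ we have $\gamma\ge1-1/\ln\kappa$, so every method has burn-in $\Omega((1+B)\kappa/\ln^5\kappa)$. By (2), a method that knows $H$ has burn-in $O(B+\ln^2\kappa)$ on the same instances.

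The term $V/T$ is necessary by the usual two-point argument. Take $w_0=0$, $f(w,z)=\frac\beta2(w-z)^2$ and $z\sim\mathcal N(\pm a,V/\beta)$, where $\beta a^2/2=\min(\Delta,V/(2T))$. Averaged over the two signs, any method errs about the sign with probability at least $P(\mathcal N(0,1)>1)>0.15$. On one of the two instances, its expected excess risk is therefore at least $\min(\Delta,V/T)/14$.

### 5.2. Roadmap of the proof

We build a function for which each informative query reveals one new coordinate of the solution. It is a maximum of pieces, and piece $j$ measures a sequence stopped at coordinate $j$. The main step is to show that stopping increases a fractional Sobolev norm by a factor of at most $1/\cos\theta$.

**Parameters.** We reserve a small part of $\Lambda$ and $\kappa$ for handling randomization. Put

$$\iota=\frac{s^2}{8\ln\kappa},\qquad\nu=\frac{\iota s^2}8,\qquad\Lambda'=\frac\Lambda{(1+\iota)^2},\qquad\theta'=\arccos(\Lambda'^{-1/2}),\qquad\alpha'=2-\frac{2\theta'}\pi.$$

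Then $1-1/\Lambda'\ge s^2-3\iota\ge s^2/2$. Also $\theta-\theta'\le\iota\cos\theta/\sin\theta'\le1/\ln\kappa$, so $1/\alpha'\ge\gamma-1/\ln\kappa$. Set

$$\tau=(\nu\kappa)^{1/\alpha'},\qquad q=\frac{\tau-1}{\tau+1}.$$

The hypothesis on $\kappa$ says that $\nu\kappa\ge4$. Therefore

$$\tau\ge2,\qquad\tau\ge\nu\kappa^\gamma/3,\qquad2/\tau\le\ln(1/q)\le3/\tau.\tag{10}$$

**The norm.** For a real sequence $x=(x_i)_{i\ge0}\in\ell_2$, let $X(\zeta)=\sum_ix_i\zeta^i$ and define

$$\|x\|_*^2=\int|X(\zeta)|^2\,|1-q\zeta|^{\alpha'}.$$

Integrals are over the unit circle with its uniform probability measure. By Parseval's identity,

$$(1-q)^{\alpha'}\|x\|_2^2\le\|x\|_*^2\le(1+q)^{\alpha'}\|x\|_2^2,\tag{11}$$

and the ratio of the two constants is $\nu\kappa$. Define the stopping operators

$$P_jx=(x_0,\dots,x_j,\,qx_j,\,q^2x_j,\dots).$$

**Lemma 5.** *For all $j$ and $x$, $\|P_jx\|_*^2\le\Lambda'\|x\|_*^2$.*

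*Proof.* Write $(1-q\zeta)X=Y+Z$, where $Y$ contains the powers of degree at most $j$ and $Z$ contains the rest. The generating function of $P_jx$ is $Y/(1-q\zeta)$. Let $\Psi=(1-q\zeta)^{\alpha'-2}$, and let $\|\cdot\|$ be the $L^2$ norm with weight $|\Psi|$. Then $\|P_jx\|_*=\|Y\|$ and $\|x\|_*=\|Y+Z\|$.

The function $\Psi$ is analytic on the closed disc, and $Z\overline Y$ contains only positive powers of $\zeta$. Hence $\int Z\overline Y\,\Psi=0$, and

$$\int Z\overline Y\,|\Psi|=\int Z\overline Y\,|\Psi|\Big(1-\cos\theta'\,\frac\Psi{|\Psi|}\Big).$$

Since $|\arg\Psi|\le(2-\alpha')\pi/2=\theta'$, the factor in parentheses has squared modulus at most $1-\cos^2\theta'$. The integral is therefore at most $\sin\theta'\,\|Y\|\|Z\|$ in modulus. It follows that

$$\|Y+Z\|^2\ge\|Y\|^2-2\sin\theta'\,\|Y\|\|Z\|+\|Z\|^2\ge\cos^2\theta'\,\|Y\|^2.\qquad\square$$

**The solution.** Let

$$A_j=\min\{\|x\|_*^2:\ x_i=q^i\text{ for all }i\ge j\}.$$

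By (11), $A_j\ge q^{2j}A_0/\kappa>0$. Thus $A_jq^{-4j}$ attains its minimum at some $j_0$ with $q^{-2j_0}\le\kappa$. By (10), $j_0\le\tau\ln\kappa$. By the choice of $j_0$,

$$A_{j_0+i}\ge q^{4i}A_{j_0}\qquad(i\ge0).\tag{12}$$

Let $x^0$ attain $A_{j_0}$.

**The objective.** Put

$$p=\frac1{1+B/(4\Lambda^2)},\qquad k=\lfloor4pT\rfloor,\qquad D=j_0+k+1.$$

Let $\mathcal X$ be the $(D+1)$-dimensional space of sequences with $x_{i+1}=qx_i$ for all $i\ge D$. For $j\le D$, let $\mathcal X_j\subset\mathcal X$ consist of the sequences supported on $\{0,\dots,j-1\}$, and put $\mathcal X_{D+1}=\mathcal X$.

We identify $(\mathcal X,\|\cdot\|_2)$ with a subspace of $\mathbb R^d$ through a uniformly random linear isometry $U$. Let $Q_j$ be the orthogonal projection of $\mathbb R^d$ onto $\mathcal X_{j+1}^\perp$.

Set $w_0=0$, $w^*=-x^0$ and $\sigma^2=\nu(1-q)^{\alpha'}$. Decompose $w-w^*=x+w_\perp$ with $x\in\mathcal X$ and $w_\perp\in\mathcal X^\perp$, and define $H$ by

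$$\|w-w^*\|_H^2=\|x\|_*^2+\sigma^2\|w_\perp\|_2^2.$$

By (11), $\sigma^2I\preceq H\preceq\kappa\sigma^2I$. For $j_0\le j\le D$, define

$$\begin{aligned}
r_j(w)&=\big(\|Q_jw\|_2-\|Q_jw^*\|_2+\|Q_jP_jx\|_2\big)_+,\\
\phi_j(w)&=\big(\|P_jx\|_*^2+\sigma^2r_j(w)^2\big)^{1/2},
\end{aligned}$$

and let

$$F(w)=\tfrac12\max_{j_0\le j\le D}\lambda_j\phi_j(w)^2,\qquad\lambda_j=(1+\iota)^{(D-j)/D}.$$

**Lemma 6.** *The function $F$ is convex, and the following hold.*

1. *For all $w$, $\frac12\|w-w^*\|_H^2\le F(w)\le\frac\Lambda2\|w-w^*\|_H^2$.*
2. *The function $\phi_j$ depends on $U$ only through its restriction to $\mathcal X_{j+1}$. It is $3\sigma\sqrt{\Lambda\kappa}$-Lipschitz in the Euclidean norm.*
3. *If $j_0\le i\le j\le D$ and $w\in\mathcal X_i\oplus\mathcal X^\perp$, then $\phi_j(w)=\|w-w^*\|_H$.*

*Proof.* Each $r_j$ is nonnegative and convex. Hence each $\phi_j^2$ is convex, and so is $F$.

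*Part 1.* The lower bound holds because $\phi_D(w)=\|w-w^*\|_H$. For the upper bound, the triangle inequality, (11) and Lemma 5 give

$$\sigma r_j(w)\le\sigma\big(\|w_\perp\|_2+\|x\|_2+\|P_jx\|_2\big)\le\sigma\|w_\perp\|_2+2\sqrt{\nu\Lambda'}\,\|x\|_*.$$

Apply $(a+b)^2\le\Lambda'a^2+b^2/(1-1/\Lambda')$ and $1-1/\Lambda'\ge s^2/2$. We obtain

$$\phi_j(w)^2\le\Lambda'\Big(1+\frac{8\nu}{s^2}\Big)\|x\|_*^2+\Lambda'\sigma^2\|w_\perp\|_2^2\le\Lambda'(1+\iota)\|w-w^*\|_H^2.$$

The claim follows since $\lambda_j\le1+\iota$.

*Part 2.* The sequence $P_jx$ is determined by the first $j+1$ coordinates of $x$. These coordinates and $\|Q_jw\|_2$ can be computed from $w$ and the restriction of $U$ to $\mathcal X_{j+1}$. The number $\|Q_jw^*\|_2$ does not depend on $U$.

By (11) and Lemma 5, the maps $w\mapsto\|P_jx\|_*$ and $w\mapsto\sigma\|Q_jP_jx\|_2$ are both $\sigma\sqrt{\Lambda\kappa}$-Lipschitz. The map $w\mapsto\sigma\|Q_jw\|_2$ is $\sigma$-Lipschitz.

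*Part 3.* Here $x_l=q^l$ for all $l\ge i$. Thus $P_jx=x$, $Q_jx=-Q_jw^*$ and $Q_jw=w_\perp$, which gives $r_j(w)=\|w_\perp\|_2$. □

*Proof of Theorem 3.* Let $z=1/p$ with probability $p$, and $z=0$ otherwise. Put $f(w,z)=zF(w)$ and $f'(w,z)=zF'(w)$, where $F'(w)$ is the subgradient of least Euclidean norm. Lemma 1 gives $\|F'(w)\|_{H^{-1}}\le2\Lambda\|w-w^*\|_H$, so

$$E_z\|f'(w,z)-F'(w)\|_{H^{-1}}^2\le(1/p-1)\,4\Lambda^2\|w-w^*\|_H^2=B\|w-w^*\|_H^2.$$

Thus Assumption 1 holds with $V=0$. Rescaling the argument and values of $F$ gives any prescribed $\beta$ and $\Delta$ without changing $\kappa$, $\Lambda$ or $B$.

Call a query *informative* if $z\ne0$. By Markov's inequality, with probability at least $3/4$ there are at most $k$ informative queries. Fix such a sequence of values of $z$, and fix the method's random seed. Both are independent of $U$.

Consider a simulated run in which the $t$th informative query is answered using only the pieces $j\le j_0+t-1$ of $F$. Let $w$ be an informative query or the output of this run. Put $i=j_0+t'$, where $t'$ is the number of informative answers received before $w$ was chosen. By Lemma 6(2), $w$ depends on $U$ only through its restriction to $\mathcal X_i$.

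Let $w'$ be the projection of $w$ onto $\mathcal X_i^\perp$, and let $w^\circ$ be its projection onto $\mathcal X_i\oplus\mathcal X^\perp$. Given the restriction of $U$, the space $\mathcal X\cap\mathcal X_i^\perp$ is a uniformly random subspace of $\mathcal X_i^\perp$. Hence

$$E\big[\|w-w^\circ\|_2^2\,\big|\,U|_{\mathcal X_i}\big]\le\frac{D+1}{d-D}\|w'\|_2^2.$$

Put $\epsilon=\iota/(10D)$, and take $d\ge CD^4\Lambda\kappa/\iota^2$ for a sufficiently large universal constant $C$. There are at most $D$ points $w$ to consider. By Markov's inequality and a union bound, with probability at least $3/4$ they all satisfy

$$\|w-w^\circ\|_2\le\frac{\epsilon\,\|w'\|_2}{6\sqrt{\Lambda\kappa}}.$$

On this event, $\sigma\|w'\|_2\le2\sigma\|w_\perp\|_2\le2\rho$, where $\rho=\|w^\circ-w^*\|_H$. Moreover $\rho^2\ge A_i>0$. Parts 2 and 3 of Lemma 6 now give

$$(1-\epsilon)\rho\le\phi_j(w)\le(1+\epsilon)\rho\qquad\text{for all }j\ge i.\tag{13}$$

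Since $\big(\frac{1+\epsilon}{1-\epsilon}\big)^2<(1+\iota)^{1/D}$, every piece $j>i$ is strictly below piece $i$ in a neighborhood of $w$. The simulated value and subgradient are therefore the true ones. By induction, the simulated and true runs coincide on this event.

For the output, (12) and (13) yield

$$F(\hat w)\ge\tfrac12(1-\epsilon)^2A_i\ge\tfrac14q^{4k}A_{j_0}.$$

Lemma 6(3) gives $F(0)=\frac12\lambda_{j_0}A_{j_0}\le A_{j_0}$. The two events hold together with probability at least $1/2$. Averaging over $U$, the samples and the seed, and using (10),

$$EF(\hat w)\ge\tfrac18q^{4k}F(0)\ge\tfrac18\exp(-48pT/\tau)\,F(0).$$

Some fixed $U$ satisfies the same bound. Finally, $p\le4\Lambda^2/(1+B)$ and $\tau\ge s^4\kappa^\gamma/(192\ln\kappa)$ imply $\tau/(48p)\ge T_1$. □

## 6. Examples

We report no simulations. Instead we compute the parameters of Assumption 1 in three cases.

**Least squares.** Let $x\sim\mathcal N(0,H)$ and $y=x^Tw^*+\varepsilon$, where $\varepsilon$ is independent, centered and of variance $\sigma^2$. For the loss $\frac12(y-x^Tw)^2$ we have $\Lambda=1$, $V=d\sigma^2$ and $B=d+1$. When $H=I$, the burn-in in Theorem 2 is of order $d$. This is the order of the slow phase that Qu et al. (2016) observed for the Lasso with the same design, although our theorems do not analyze their algorithms or the $\ell_1$ term.

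**Losses with discontinuous curvature.** Keep the same design, and take any loss that is 1-strongly convex and $\Lambda$-smooth in the prediction $x^Tw$. The asymmetric square loss of expectile regression is one example. Let $\Sigma$ be the covariance of $f'(w^*,z)$. Since $E[(x^Te)^2\|x\|_{H^{-1}}^2]=(d+2)\|e\|_H^2$, Assumption 1 holds with

$$V=2\operatorname{tr}(H^{-1}\Sigma),\qquad B=2\Lambda^2(d+2).$$

For fixed $\Lambda$, Theorem 2 gives the rate $O(\operatorname{tr}(H^{-1}\Sigma)/T)$. Its burn-in involves no modulus of continuity of the Hessian.

**Regression in a nonsmooth norm.** Let $F(w)=\frac12\|Aw-b\|^2$ for a consistent system with $A$ of full column rank. Suppose that on the column space of $A$ the norm is within a factor $\sqrt\Lambda$ of some Euclidean norm. Then two-sided growth holds, even when the norm is $\ell_1$ and $F$ is not differentiable. For fixed $\Lambda$, Theorem 1 reduces the objective by a factor $\delta$ with $\tilde O(\kappa^\gamma\ln(1/\delta))$ exact subgradients.

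## 7. Conclusion

Under global two-sided quadratic growth with a fixed ratio $\Lambda$, the rate $O(V/T)$ is attainable without smoothness and without knowledge of the curvature matrix. For $\Lambda>1$ and in high dimension, the optimal burn-in is $(1+B)\kappa^{\gamma+o(1)}$, where $\gamma=\pi/(2\pi-2\arccos\Lambda^{-1/2})$. The same angle governs both bounds. It is the phase margin needed by the algorithm, and it determines the norm of the stopping operators in the hard instance.

Our bounds differ by powers of $\ln\kappa$. We do not know whether the exponential dependence on $\Lambda$ in Theorem 2 is necessary at this burn-in. The method stores past gradients and queries far from the optimum, so it uses the growth bounds globally. Constraints, proximal regularizers, purely local growth and the low-dimensional regime remain open.
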